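# A maximal inequality for U-statistics and the range of Neyman's smooth tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_j$ be the U-statistic form of Neyman's smooth statistic with $j$ components, based on $n$ uniform observations and a uniformly bounded orthonormal system. Bickel and Ritov showed that the maximum of $T_j/\sqrt{j\log j}$ over $j<n^{1-\eta}$ is bounded in probability. We ask how far this range can be extended. Over $j\le n^2\exp\{(\log n)^\gamma\}$, $0<\gamma\le1$, the maximum is bounded in probability for every such system if and only if $\gamma\le1/3$. If boundedness is required only for most sample sizes on the logarithmic scale, the threshold is $\gamma=1/2$. The positive results come from a maximal inequality in which the Rademacher–Menshov logarithm starts only at $j=n^2$. The counterexamples are reorderings of the Walsh functions.

## 1 Introduction and statement of the main results

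Let $X,X_1,\dots,X_n$, $n\ge2$, be iid $U(0,1)$. Call $l_1,l_2,\dots$ a *bounded system* if $1,l_1,l_2,\dots$ are real and orthonormal in $L_2[0,1]$ and $\sup_m\|l_m\|_\infty\le B<\infty$. We consider the degenerate U-statistics

$$T_j=\frac1n\sum_{1\le i<i'\le n}h_j(X_i,X_{i'}),\qquad h_j(x,y)=\sum_{m=1}^jl_m(x)l_m(y).$$

Thus $2T_j$ is Neyman's statistic $\sum_{m\le j}\big(n^{-1/2}\sum_il_m(X_i)\big)^2$ with its diagonal terms removed.

Theorem 3.1 of Bickel and Ritov (1995) shows that, for any bounded system,

$$\max_{2\le j\le N_n}\frac{T_j}{\sqrt{j\log j}}=\mathrm O_P(1)\tag{1.1}$$

when $N_n=n^{1-\eta}$, $0<\eta<1$. This allows a test of uniformity to inspect all these orders at once. It is natural to ask whether any truncation is needed, and if so, where. Exponential inequalities stop being useful shortly before $j=n^2$, where one pair of observations can contribute a full standard deviation to $T_j$. We show that (1.1) survives past this point, and we locate its breakdown.

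For an integer $K\ge1$ put

$$M_n(K)=\max_{n^2<j\le2^Kn^2}\frac{|T_j|}{\sqrt j},$$

and let $M_n^+(K)$ be the same maximum without the absolute value.

**Theorem 1.1** *There is a constant $C$, depending only on $B$, such that the following hold for every bounded system and all integers $n\ge2$, $K\ge1$ and $r_0\ge1$.*

i. $\displaystyle \mathrm E\max_{j\le n^2}\frac{T_j^2}{j\log\log(j+15)}\le C.$

ii. $\displaystyle \mathrm E\,M_n(K)^2\le CK^3.$

iii. $\displaystyle \frac1K\sum_{r=r_0}^{r_0+K-1}\ \max_{2^r\le n<2^{r+1}}\mathrm E\,M_n(K)\le CK.$

So $M_n(K)$ is at most of order $K^{3/2}$, and for a given system it is at most of order $K$ for most sample sizes. Neither exponent can be lowered.

To state this, let $x_1,x_2,\dots$ be the binary digits of $x$. The Walsh functions are $w_m(x)=(-1)^{\sum_\nu m_\nu x_\nu}$, where $m=\sum_{\nu\ge1}m_\nu2^{\nu-1}$ with $m_\nu\in\{0,1\}$. A *rearranged Walsh system* is obtained from $w_1,w_2,\dots$ by permuting the functions inside each block $2^s\le m<2^{s+1}$. It is a bounded system with $B=1$. For such a system $j+2T_j$ is exactly Neyman's statistic, and at $j=2^s-1$ it is Pearson's $\chi^2$ with $2^s$ equal cells.

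**Theorem 1.2** *Let $K_n\le n$ be integers with $K_n\to\infty$.*

i. *If $a_n=\mathrm o(K_n^{3/2}/\log K_n)$, there is a rearranged Walsh system such that*
$$\limsup_{n\to\infty}\mathrm P\big(M_n^+(K_n)>a_n\big)=1.$$

ii. *Suppose that $K_n/(\log n)^\gamma$ is bounded away from $0$ and $\infty$ for some $0<\gamma\le1$. If $a_n=\mathrm o(K_n/\log K_n)$, there is a rearranged Walsh system such that*
$$\lim_{n\to\infty}\mathrm P\big(M_n^+(K_n)>a_n\big)=1.$$

In both parts the system does not depend on $n$. The two theorems give the critical range for (1.1) and for its iterated logarithm version.

**Corollary 1.1** *Let $\ell$ be either $\log$ or $\log\log$, let $0<\gamma\le1$, and put $N_n=n^2\exp\{\ell(n)^\gamma\}$. Then*

$$\max_{3\le j\le N_n}\frac{T_j}{\sqrt{j\,\ell(j)}}=\mathrm O_P(1)$$

*for every bounded system if and only if $\gamma\le1/3$.*

**Proof** Theorem 1.1(i) covers $j\le n^2$. For $n^2<j\le N_n$, $\ell(j)$ has the same order as $\ell(n)$. If $\gamma\le1/3$, use Theorem 1.1(ii) with $K=\lceil2\ell(n)^\gamma\rceil$. If $\gamma>1/3$, use Theorem 1.2(i) with $K_n=\lfloor\ell(n)^\gamma\rfloor$ and $a_n=\ell(n)^\theta$, where $1/2<\theta<3\gamma/2$. □

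The upper and lower bounds differ by a factor $\log K$, which we have not removed. Thus (1.1) holds for all bounded systems if $\log(N_n/n^2)\le C(\log n)^{1/3}$. It fails for some system if $\log(N_n/n^2)$ is of larger order than $(\log n)^{1/3}(\log\log n)^{2/3}$. The window between these two orders is left open.

The exponential inequality of Bickel and Ritov was improved by Giné, Latała and Zinn (2000); see also Houdré and Reynaud-Bouret (2003). Together with a union bound, these inequalities give (1.1) for $N_n=n^2/(\log n)^3$. Fromont and Laurent (2006) obtain iterated logarithm critical values for dyadic dimensions up to $n^2/(\log\log n)^3$. Part (i) of Theorem 1.1 is a modest extension of such results, and our main concern is the range $j>n^2$.

In that range the problem meets the theory of orthogonal series. The dyadic chaining we use is due to Rademacher (1922) and Menshov (1923). On its own it gives $\mathrm E\max_{j\le N}T_j^2/j\le C(\log N)^3$, whatever the sample size. Karagulyan (2020) proves lower bounds for rearranged trigonometric sums with freely chosen coefficients, and reviews those of Bochkarev and Nakata for Walsh series. We need all coefficients to equal one, and we prove the required estimate directly in Lemma 3.1. The factor lost there is related to a question of Kashin, recorded in Karagulyan's Remark 1.4: is $\|\max_{j\le N}|h_j|\|_2=\mathrm o(\sqrt N\log N)$ uniformly over orthonormal systems?

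Sections 2 and 3 contain the proofs of the two theorems. Section 4 draws the consequences for testing, including the second threshold $\gamma=1/2$.

## 2 Proof of Theorem 1.1

We split $\{1,\dots,j\}$ into dyadic intervals, at most one of each length. By orthogonality each length contributes $\mathrm O(\sqrt j)$ to the maximum. Fourth moments show that the contributions decay geometrically once the intervals are shorter than $n^2$, so only about $\log(j/n^2)$ lengths matter. For part (iii) we also use the fact that the value of the kernel at a pair of points can be decisive for only a few octaves of sample sizes.

Write $U_n(g)=n^{-1}\sum_{i<i'}g(X_i,X_{i'})$. Let $\|g\|_{\rm op}$ be the norm of $g$ as an operator on $L_2[0,1]$. Following Bickel and Ritov, let $\|g\|_*=\operatorname{ess\,sup}_x\|g(x,\cdot)\|_2$. In this section $C$ depends only on $B$ and may change from line to line. The first lemma collects known moment bounds.

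**Lemma 2.1** *Let $g$ be bounded and symmetric, with $\mathrm E\,g(\cdot,X)=0$. Then $\|U_n(g)\|_2\le\|g\|_2$. Moreover, with an absolute constant $C$ and for all $p\ge2$,*

$$\|U_n(g)\|_p\le C\left(p^{1/2}\|g\|_2+p\|g\|_{\rm op}+\frac{p^{3/2}}{n^{1/2}}\|g\|_*+\frac{p^2}{n}\|g\|_\infty\right),\tag{2.1}$$

$$\mathrm E\,U_n(g)^4\le C\left(\|g\|_*^4+n^{-2}\|g\|_4^4\right).\tag{2.2}$$

**Proof** The first claim holds because the summands are orthogonal. Let $(X_i')$ be an independent copy of the sample. The decoupling inequality of de la Peña (1992) gives

$$\|nU_n(g)\|_p\le C\Big\|\sum_{i\ne i'}g(X_i,X'_{i'})\Big\|_p$$

with $C$ absolute. Then (2.1) is the moment bound in Theorem 3.3 of Giné, Latała and Zinn (2000).

By symmetrization and Khinchin's inequality (their (2.18)), the fourth moment of the decoupled sum is at most $C\,\mathrm E\{\sum_{i\ne i'}g^2(X_i,X'_{i'})\}^2$. Expand the square. At most $n^2$ terms have expectation $\|g\|_4^4$, and each of the remaining terms, at most $n^4$ in number, has expectation at most $\|g\|_*^4$. This gives (2.2). □

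**Proof of Theorem 1.1** For a finite nonempty set $I$ of indices let $h_I(x,y)=\sum_{m\in I}l_m(x)l_m(y)$. Then

$$\|h_I\|_2^2=|I|,\qquad\|h_I\|_{\rm op}=1,\qquad\|h_I\|_*^2\le B^2|I|,\qquad\|h_I\|_\infty\le B^2|I|.$$

For $0\le d\le s$ let $\mathcal I_{s,d}$ be the partition of $\{1,\dots,2^s\}$ into $2^d$ intervals of equal length. Define

$$V_{s,d}=2^{-s/2}\max_{I\in\mathcal I_{s,d}}|U_n(h_I)|,\qquad Y_s=\sum_{d=0}^sV_{s,d},$$

and set $V_{s,d}=0$ for $d>s$. If $j\le2^s$, then $\{1,\dots,j\}$ is a disjoint union of at most one interval from each partition. Hence

$$|T_j|/\sqrt j\le\sqrt2\,Y_s,\qquad2^{s-1}<j\le2^s.\tag{2.3}$$

Bound a maximum of $p$-th powers by their sum. Lemma 2.1 then gives

$$\|V_{s,d}\|_2\le1\tag{2.4}$$

and, for $p\ge4$,

$$\|V_{s,d}\|_p\le C2^{d/4}\left\{\Big(p^{1/2}+\frac{p^{3/2}}{n^{1/2}}\Big)2^{-d/2}+p2^{-s/2}+\frac{p^2}{n}2^{s/2-d}\right\}.\tag{2.5}$$

Let $s_n=\lceil\log_2n^2\rceil$, so that $n^2\le2^{s_n}<2n^2$. Taking $p=4$ in (2.5), we obtain

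$$\|V_{s,d}\|_4\le C2^{-d/4}\qquad\text{whenever }d\ge s-s_n.\tag{2.6}$$

*Part (i).* Summing (2.5) over $d$ yields

$$\|Y_s\|_p\le C\left\{p^{1/2}+p^{3/2}n^{-1/2}+p2^{-s/4}+p^22^{s/2}/n\right\},\qquad p\ge4.$$

Put $p_s=4+4\log(s+2)$, and note that $p_s\le C2^{s/4}$. Call $s$ *low* if $p_s^32^s\le n^2$. For low $s$ we have $p_s\le Cn^{1/2}$, and therefore $\|Y_s\|_{p_s}\le C_1p_s^{1/2}$ with $C_1=C_1(B)$. By Markov's inequality,

$$\mathrm P\big(Y_s>C_1y\,p_s^{1/2}\big)\le y^{-p_s}\le y^{-4}(s+2)^{-4},\qquad y\ge e.$$

Sum over $s$ and integrate in $y$ to get $\mathrm E\max_{s\text{ low}}Y_s^2/p_s\le C$.

Let $s'$ be the smallest $s\ge0$ that is not low. Then $s'\le s_n$ and $2^{s_n-s'}<2p_{s'}^3$. By (2.6), $\mathrm E\,Y_s^2\le C$ for all $s\le s_n$. Consequently

$$\sum_{s=s'}^{s_n}\frac{\mathrm E\,Y_s^2}{p_s}\le C\,\frac{2+3\log_2p_{s'}}{p_{s'}}\le C.$$

Since $p_s\le C\log\log(j+15)$ for $2^{s-1}<j\le2^s$, part (i) follows from (2.3).

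*Part (ii).* By (2.3),

$$M_n(K)\le\sqrt2\max_{s_n\le s\le s_n+K}Y_s.\tag{2.7}$$

For these $s$, use (2.4) when $d<K$ and (2.6) when $d\ge K$. This gives $\|Y_s\|_2\le K+C$, so $\mathrm E\,M_n(K)^2\le2(K+1)(K+C)^2$.

*Part (iii).* We now show the sample size in the notation. For $r_0\le r<r_0+K$ choose any $n_r\in[2^r,2^{r+1})$, and put $S_r=\{s_{n_r},\dots,s_{n_r}+K\}$. All these sets lie in $S=\{2r_0,\dots,2r_0+3K\}$.

Fix $s$ and $d\le s$. For $I\in\mathcal I_{s,d}$ let $g_I=2^{-s/2}h_I$, and let $G=(\sum_Ig_I^2)^{1/2}$. The function $G$ does not depend on the sample size. Evaluated at $(X_1,X_2)$ it satisfies $\mathrm E\,G^2=1$. Split

$$g_I=g_I'+g_I'',\qquad g_I'=g_I\mathbb 1\{G\le n\},\qquad g_I''=g_I\mathbb 1\{G>n\}.$$

Let $\pi$ be the Hoeffding projection,

$$\pi g(x,y)=g(x,y)-\mathrm E\,g(x,X)-\mathrm E\,g(X,y)+\mathrm E\,g(X_1,X_2).$$

As $\pi g_I=g_I$, we have $V_{s,d}(n)\le V'_{s,d}(n)+V''_{s,d}(n)$, where

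$$V'_{s,d}(n)=\max_I|U_n(\pi g_I')|,\qquad V''_{s,d}(n)=\max_I|U_n(\pi g_I'')|.$$

The triangle inequality and Jensen's inequality give $\mathrm E\,V''_{s,d}(n)\le2n\,\mathrm E\,G\mathbb 1\{G>n\}$. Since $\sum_rn_r\mathbb 1\{G>n_r\}\le4G$,

$$\sum_r\mathrm E\,V''_{s,d}(n_r)\le8.\tag{2.8}$$

The map $\pi$ increases $\|\cdot\|_*$ and $\|\cdot\|_4$ by a factor of at most $4$. Also $\|g_I'\|_*^2\le B^22^{-d}$ and $\sum_I(g_I')^4\le G^4\mathbb 1\{G\le n\}$. Summing (2.2) over $I$, we get

$$\mathrm E\,V'_{s,d}(n)^4\le C\{2^{-d}+\tau_{s,d}(n)\},\qquad\tau_{s,d}(n)=n^{-2}\,\mathrm E\,G^4\mathbb 1\{G\le n\}.\tag{2.9}$$

Since $G^2\sum_rn_r^{-2}\mathbb 1\{G\le n_r\}\le6$,

$$\sum_r\tau_{s,d}(n_r)\le6.\tag{2.10}$$

For $d>s$ let all these quantities be zero. The inequality $v\le1+v^4$ shows that

$$\max_{s\in S_r}V_{s,d}(n_r)\le1+\sum_{s\in S_r}\left\{V'_{s,d}(n_r)^4+V''_{s,d}(n_r)\right\}.$$

Take expectations and sum over $r$. By (2.8)–(2.10),

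$$\sum_r\mathrm E\max_{s\in S_r}V_{s,d}(n_r)\le K+CK(K+1)2^{-d}+C|S|\le C(K+K^22^{-d}).$$

The sum of these bounds over $d<K$ is at most $CK^2$. By (2.6), the levels $d\ge K$ add at most $CK(K+1)2^{-K/4}$. Now (2.7) gives $\sum_r\mathrm E\,M_{n_r}(K)\le CK^2$, which is part (iii). □

## 3 Proof of Theorem 1.2

We first order the characters of $\mathbb F_2^t$ so that their partial sums are large on a fixed fraction of the group. We then place this ordering inside a block of Walsh functions, in such a way that it acts only on pairs of observations that share a prescribed string of binary digits. One such pair suffices to make some $T_j$ large. Using about $K$ blocks for the same sample size lets the pairs be $K$ times rarer, and their effect $\sqrt K$ times larger. This accounts for the difference between the two parts of the theorem.

The sets $A_\alpha$ in the next proof are products of punctured lines in finite planes. Punctured lines are familiar from Dillon's (1974) construction of bent functions, and the character sums over $A_\alpha$ are analogues of Ramanujan sums. Below, $c$ denotes a positive constant that may change from line to line.

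**Lemma 3.1** *There is an absolute $c>0$ such that, for every $t\ge16$, the characters of $\mathbb F_2^t$ can be listed as $\psi_1,\dots,\psi_{2^t}$ with*

$$\max_{u\le2^t}\Big|\sum_{v=1}^u\psi_v(z)\Big|\ge c\,2^{t/2}\frac t{\log t}$$

*for at least a quarter of the points $z\in\mathbb F_2^t$.*

**Proof** Let $k=\lfloor t/(2\lceil\log_2t\rceil)\rfloor\ge1$. Write $\lfloor t/2\rfloor=e_1+\dots+e_k$ with integers $e_\nu\ge\lceil\log_2t\rceil$. Let $F_\nu$ be the field with $q_\nu=2^{e_\nu}$ elements. Let $R=F_1\times\dots\times F_k$, with group of units $R^\times$, and put $Q=|R|=2^{\lfloor t/2\rfloor}$. Since $q_\nu\ge t\ge2k$,

$$\frac{|R^\times|}{Q}=\prod_{\nu=1}^k\Big(1-\frac1{q_\nu}\Big)\ge\frac12.\tag{3.1}$$

Identify $\mathbb F_2^t$ with the additive group of $R^2$, ignoring one coordinate if $t$ is odd. Let $\chi$ be a product of nontrivial additive characters of $F_1,\dots,F_k$. The characters of $R^2$ are $(x,y)\mapsto\chi(\lambda x+\mu y)$, indexed by $(\lambda,\mu)\in R^2$. The sets

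$$A_\alpha=\{(\lambda,\lambda\alpha):\lambda\in R^\times\},\qquad\alpha\in R,$$

are pairwise disjoint. Let $f_\alpha$ be the sum of the characters indexed by $A_\alpha$. If $y\in R^\times$ and $\sigma=-x/y$, then

$$f_\alpha(x,y)=\sum_{\lambda\in R^\times}\chi\big(\lambda(x+\alpha y)\big)=Q\prod_{\nu=1}^k\Big(\mathbb 1\{\alpha_\nu=\sigma_\nu\}-\frac1{q_\nu}\Big).\tag{3.2}$$

Order each $F_\nu$ arbitrarily, and let $\prec$ be the resulting strict lexicographic order on $R$. Let $\phi_\nu$ take the values $1,\mathrm i,-1,-\mathrm i$ on the four successive quarters of $F_\nu$, where $\mathrm i=\sqrt{-1}$. Put $\phi(\alpha)=\prod_\nu\phi_\nu(\alpha_\nu)$.

We sum $\phi(\alpha)f_\alpha(x,y)$ over $\alpha\prec\sigma$, grouping the terms by the first coordinate $\nu$ at which $\alpha$ and $\sigma$ differ. By (3.2) the sum over each group factorizes. A coordinate $\nu'<\nu$ contributes $(1-1/q_{\nu'})\phi_{\nu'}(\sigma_{\nu'})$. A coordinate $\nu'>\nu$ contributes $\phi_{\nu'}(\sigma_{\nu'})$, because $\phi_{\nu'}$ sums to zero. Therefore

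$$\sum_{\alpha\prec\sigma}\phi(\alpha)f_\alpha(x,y)=-Q\,\phi(\sigma)\sum_{\nu=1}^k\rho_\nu\prod_{\nu'<\nu}\Big(1-\frac1{q_{\nu'}}\Big),\qquad\rho_\nu=\frac1{q_\nu}\sum_{\xi<\sigma_\nu}\frac{\phi_\nu(\xi)}{\phi_\nu(\sigma_\nu)}.\tag{3.3}$$

The quarter containing $\sigma_\nu$ contributes a real number to $\rho_\nu$. The preceding quarters, counted backwards, contribute $-\mathrm i/4$, $-1/4$ and $\mathrm i/4$. So $\operatorname{Im}\rho_\nu=-1/4$ if $\sigma_\nu$ lies in one of the two middle quarters, and $\operatorname{Im}\rho_\nu=0$ otherwise.

For at least half of all $\sigma\in R$, at least $k/2$ coordinates lie in the middle quarters. For such $\sigma$, (3.1) shows that (3.3) has modulus at least $Qk/16$. For each unit $y$ the map $x\mapsto\sigma$ is a bijection. By (3.1) again, this lower bound holds for at least a quarter of all $(x,y)$.

It remains to remove the coefficients $\phi(\alpha)$. Divide $R$ into four classes according to the value of $\phi$. List the sets $A_\alpha$ class by class, in the order $\prec$ within each class, and append the unused characters. The left side of (3.3) is a combination, with coefficients of modulus one, of four sums over consecutive stretches of this list. Each of these is a difference of two partial sums. Hence some partial sum has modulus at least $Qk/128\ge c\,2^{t/2}t/\log t$. □

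From now on we identify a point with its sequence of binary digits, and write $\oplus$ for digitwise addition modulo 2. For a rearranged Walsh system,

$$h_j(x,y)=H_j(x\oplus y),\qquad H_j=l_1+\dots+l_j.$$

The next lemma shows that the rest of the sample is unlikely to cancel the contribution of one pair.

**Lemma 3.2** *Consider a rearranged Walsh system, a set $J$ of indices, and $a>0$. Let $\Gamma$ be a set of digit sequences of probability $\eta>0$. Suppose that every $z\in\Gamma$ satisfies $H_j(z)\ge2an\sqrt j$ for some $j\in J$. Then*

$$\mathrm P\big(T_j\le a\sqrt j\text{ for all }j\in J\big)\le\frac{16}{n^2\eta}+\frac2{a^2}.$$

**Proof** For $z\in\Gamma$ let $j(z)$ be the least such index. Let $Z$ be the number of pairs $i<i'$ with $X_i\oplus X_{i'}\in\Gamma$. The variables $X_i\oplus X_{i'}$ are uniform and pairwise independent. So $Z$ has mean $\mu=\binom n2\eta\ge n^2\eta/4$ and variance at most $\mu$, and $\mathrm P(Z\le\mu/2)\le4/\mu$.

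Condition on $X_1,X_2$ with $X_1\oplus X_2\in\Gamma$, and let $j=j(X_1\oplus X_2)$. Then

$$nT_j-h_j(X_1,X_2)=\sum_{i\ge3}\{h_j(X_1,X_i)+h_j(X_2,X_i)\}+\sum_{3\le i<i'}h_j(X_i,X_{i'}).$$

The terms on the right are conditionally orthogonal. Their conditional second moments add up to at most $\{4(n-2)+\binom{n-2}2\}j\le n^2j$. Since $h_j(X_1,X_2)\ge2an\sqrt j$, Chebyshev's inequality shows that $T_j\le a\sqrt j$ has conditional probability at most $a^{-2}$.

Let $Z'$ be the number of pairs counted by $Z$ whose own index $j$ satisfies $T_j\le a\sqrt j$. Then $\mathrm E\,Z'\le\mu/a^2$, so $\mathrm P(Z'>\mu/2)\le2/a^2$. On the event in the lemma $Z'=Z$, and the bound follows. □

**Proof of Theorem 1.2** We begin with one block. Let $s=t+b$, where $b\ge0$ and $t$ exceeds a large absolute constant. The Walsh functions with $2^s\le m<2^{s+1}$ are the products

$$(-1)^{z_{s+1}}\,\psi(z_1,\dots,z_t)\,\psi'(z_{t+1},\dots,z_s),$$

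where $\psi$ and $\psi'$ run over the characters of $\mathbb F_2^t$ and $\mathbb F_2^b$. List first the products with $\psi=\psi_1$, then those with $\psi=\psi_2$, and so on, in the order of Lemma 3.1. We then say that block $s$ has *depth* $b$.

However the other blocks are arranged, for $j=2^s-1+u2^b$ with $1\le u\le2^t$ we have

$$\begin{aligned}H_j(z)={}&2^s\mathbb 1\{z_1=\dots=z_s=0\}-1\\&+(-1)^{z_{s+1}}2^b\,\mathbb 1\{z_{t+1}=\dots=z_s=0\}\sum_{v\le u}\psi_v(z_1,\dots,z_t).\end{aligned}$$

Fix exactly a quarter of $\mathbb F_2^t$ on which the bound of Lemma 3.1 holds, and a maximizing $u$ for each of its points. Let $\Gamma_s$ be the set of $z$ such that $(z_1,\dots,z_t)$ lies in this quarter, $z_{t+1}=\dots=z_s=0$, and $z_{s+1}$ makes the last term positive. Then

$$\mathrm P(\Gamma_s)=2^{-b-3},\qquad\Gamma_s\subset\{z_{s-b+1}=\dots=z_s=0\},\tag{3.4}$$

and

$$\max_{2^s\le j<2^{s+1}}\frac{H_j(z)}{\sqrt j}\ge c\,2^{b/2}\frac t{\log t},\qquad z\in\Gamma_s.\tag{3.5}$$

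In both parts we may increase $a_n$, so we assume $a_n\to\infty$. We take $n$ large and write $K=K_n$.

*Part (i).* Let $\varepsilon_n=a_nK^{-3/2}\log K$. Then $\varepsilon_n\to0$ and $\varepsilon_n\ge K^{-3/2}$. Choose the integer $b$ with

$$\varepsilon_nKn^2\le2^b<2\varepsilon_nKn^2.$$

Then $|b-\log_2n^2|\le1+\log_2K$. Also $2^b\ge K$, because $K\le n$. Let

$$\mathcal S_n=\{s:2^{K/2}n^2\le2^s\le2^{K-1}n^2\}.$$

Its cardinality $L$ lies between $K/3$ and $K$. Give every block $s\in\mathcal S_n$ depth $b$. These blocks lie in $(n^2,2^Kn^2]$, and each has $t=s-b\ge K/3$. The right side of (3.5) is therefore at least

$$c\,n\,\varepsilon_n^{1/2}\frac{K^{3/2}}{\log K}=c\,n\,a_n\varepsilon_n^{-1/2}\ge2a_nn.$$

By (3.4), $\mathrm P(\Gamma_s\cap\Gamma_{s'})\le2^{-b-\min(b,|s-s'|)}$. Hence

$$\sum_{s,s'\in\mathcal S_n}\mathrm P(\Gamma_s\cap\Gamma_{s'})\le L2^{-b}(3+L2^{-b})\le4L2^{-b}.$$

By the Cauchy–Schwarz inequality, $\Gamma=\bigcup_{s\in\mathcal S_n}\Gamma_s$ satisfies

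$$\mathrm P(\Gamma)\ge\frac{(L2^{-b-3})^2}{4L2^{-b}}\ge\frac c{\varepsilon_nn^2}.$$

Lemma 3.2 now gives

$$\mathrm P\big(M_n^+(K)\le a_n\big)\le C\varepsilon_n+2a_n^{-2}.\tag{3.6}$$

This bound uses only the arrangement of the blocks in $\mathcal S_n$. Choose a sequence of sample sizes so sparse that the sets $\mathcal S_n$ are disjoint, and arrange the blocks of each set as above. The resulting system satisfies (3.6) along that sequence.

*Part (ii).* Put $t_s=\lfloor\delta s^\gamma\rfloor$, where $0<\delta\le1/2$ will be fixed below. Give every sufficiently late block $s$ the depth $b_s=s-t_s$. Since $b_s\ge s/2$ and $b_{s+1}-b_s\in\{0,1\}$, the sequence $b_s$ takes every large integer value.

Let $\varepsilon_n=a_nK^{-1}\log K$. Then $\varepsilon_n\to0$ and $\varepsilon_n\ge1/K$. For each large $n$ choose $s$ with

$$\varepsilon_nn^2\le2^{b_s}<2\varepsilon_nn^2.$$

Then $\log_2n\le s\le4\log_2n$. We can therefore fix $\delta$, independently of $n$, so that $cK\le t_s\le K$ for all large $n$. Here and below $c$ may depend on the sequence $(K_n)$. It follows that

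$$2^s\ge n^22^{cK}/K>n^2,\qquad2^{s+1}<4\varepsilon_n2^Kn^2\le2^Kn^2.$$

So block $s$ lies in the range of $M_n^+(K)$. The right side of (3.5) is at least $c\,n\,\varepsilon_n^{1/2}K/\log K\ge2a_nn$, and $\mathrm P(\Gamma_s)\ge1/(16\varepsilon_nn^2)$. Lemma 3.2 gives (3.6) again, this time for every large $n$. □

## 4 Application to testing

Consider the test that rejects uniformity when

$$T_j>A\sqrt j\,(\log j)^\beta\quad\text{for some }2\le j\le N_n.\tag{4.1}$$

Here $\beta>0$, and $\beta=1/2$ is the normalization of Bickel and Ritov. Let

$$W_n=\sup_{2\le j\le N_n}\frac{|T_j|}{\sqrt j\,(\log j)^\beta},$$

and let $W_n^+$ be the same supremum without the absolute value. If $W_n=\mathrm O_P(1)$, any asymptotic level can be guaranteed by taking $A$ large. If $W_n^+\to\infty$ in probability, the size of the test tends to one for every $A$.

By Theorem 1.1(i), the orders $j\le n^2$ contribute at most a constant, depending on $B$ and $\beta$, to $\mathrm E\,W_n$. Only higher orders can cause trouble. They cause none when the kernels are well localized.

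**Proposition 4.1** *Suppose that a bounded system satisfies*

$$\mathrm P\Big(\sup_j|h_j(X_1,X_2)|>y\Big)\le C_0/y,\qquad y>0.$$

*Then $W_n=\mathrm O_P(1)$ for every $\beta>0$, even with $N_n=\infty$.*

**Proof** Let $D=\sup_j|h_j|$. With probability at least $1-C_0/n$, no pair of observations has $D>n^3$. Also $\mathrm E\min\{D(X_1,X_2),n^3\}\le1+3C_0\log n$. Hence $\sup_j|T_j|=\mathrm O_P(n\log n)$, which settles the orders $j>n^2(\log n)^2$. For $n^2<j\le n^2(\log n)^2$, Theorem 1.1(ii) shows that the maximum of $|T_j|/\sqrt j$ is $\mathrm O_P((\log\log n)^{3/2})$. This is negligible compared with $(\log n)^\beta$. □

The condition holds for the trigonometric system in its usual order, since then $|h_j(x,y)|\le3+1/|\sin\pi(x-y)|$. It also holds for $w_1,w_2,\dots$, since $|1+H_j(z)|\le2^\nu$ when $z_\nu$ is the first nonzero digit of $z$. The failures in the next theorem are thus caused only by the order in which the Walsh components are entered.

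**Theorem 4.1** *Let $\beta>0$, $0<\gamma\le1$ and $N_n=n^2\exp\{(\log n)^\gamma\}$, and let the observations be uniform. Below, $C$ depends only on $B$ and $\beta$.*

i. *If $\gamma\le2\beta/3$, then $\mathrm E\,W_n\le C$ for every bounded system and every $n\ge2$. If $\gamma>2\beta/3$, there is a rearranged Walsh system for which $W_n^+\to\infty$ in probability along a subsequence.*

ii. *If $\gamma\le\beta$, then for every bounded system and every integer $R\ge1$,*
$$\frac1R\sum_{r=R}^{2R-1}\ \max_{2^r\le n<2^{r+1}}\mathrm E\,W_n\le C.\tag{4.2}$$
*If $\gamma>\beta$, there is a rearranged Walsh system for which $W_n^+\to\infty$ in probability as $n\to\infty$.*

**Proof** Whenever $N_n\le2^Kn^2$,

$$\mathrm E\,W_n\le C+(2\log n)^{-\beta}\,\mathrm E\,M_n(K).\tag{4.3}$$

Take $K=\lceil2(\log n)^\gamma\rceil$. By Theorem 1.1(ii) the last term is at most $C(\log n)^{3\gamma/2-\beta}$. This proves the first claim of (i).

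For (4.2) take $K=\lceil2R^\gamma\rceil$. Then $K\le3R^\gamma\le3R$, and $N_n\le2^Kn^2$ for all $n<2^{2R}$. Cover $\{R,\dots,2R-1\}$ by at most $4R/K$ runs of $K$ consecutive integers. Applying Theorem 1.1(iii) to each run gives

$$\frac1R\sum_{r=R}^{2R-1}\ \max_{2^r\le n<2^{r+1}}\mathrm E\,M_n(K)\le CK\le CR^\gamma.$$

In this range $2\log n\ge R$, so (4.2) follows from (4.3) when $\gamma\le\beta$.

For the negative claims take $K_n=\lfloor(\log n)^\gamma\rfloor$ and $a_n=(\log n)^\theta$ with $\theta>\beta$. For large $n$ we have $2^{K_n}n^2\le N_n\le n^3$. So $M_n^+(K_n)>a_n$ implies

$$W_n^+>3^{-\beta}(\log n)^{\theta-\beta},$$

and the right side tends to infinity. If $\gamma>2\beta/3$, choose $\theta<3\gamma/2$ and apply Theorem 1.2(i). If $\gamma>\beta$, choose $\theta<\gamma$ and apply Theorem 1.2(ii). □

For $\beta=1/2$ the test (4.1) therefore has three regimes.

- If $\gamma\le1/3$, its size is at most $C/A$ for every bounded system and every $n$.
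- If $1/3<\gamma\le1/2$, then by (4.2) its size is at most $\alpha$ outside a fraction $C/(\alpha A)$ of the octaves of sample sizes between $2^R$ and $2^{2R}$. For some system, however, the size tends to one along a subsequence.
- If $\gamma>1/2$, there is a system for which the size tends to one as $n\to\infty$, whatever the value of $A$.

## REFERENCES

Bickel, P.J. and Ritov, Y. (1995). An exponential inequality for U-statistics with applications to testing. *Probab. Engrg. Inform. Sci. 9*, 39–52.

de la Peña, V.H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab. 20*, 1877–1892.

Dillon, J.F. (1974). *Elementary Hadamard Difference Sets*. Ph.D. thesis, University of Maryland.

Fromont, M. and Laurent, B. (2006). Adaptive goodness-of-fit tests in a density model. *Ann. Statist. 34*, 680–720.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser. arXiv:math/0003228.

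Houdré, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, 55–69. Birkhäuser.

Karagulyan, G.A. (2020). On Weyl multipliers of the rearranged trigonometric system. arXiv:2004.01003.

Menshov, D. (1923). Sur les séries de fonctions orthogonales. *Fund. Math. 4*, 82–105.

Rademacher, H. (1922). Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Math. Ann. 87*, 112–138.
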